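# Learning Discrete Dynamical Systems with Small Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold dynamical systems describe how a contagion moves through a network. Qiu et al. (AAAI 2024) showed that when the graph and the thresholds are unknown, no efficient PAC learner can return a system of the same kind unless NP = RP, even for trees with threshold 2. This hardness disappears if the learner may place large integer weights on the edges or, equivalently, use parallel edges. We determine the weight at which it disappears. For $n$-vertex trees with threshold 2, weight $\Theta(\log n)$ is necessary and sufficient, assuming NP ≠ RP. More generally, the answer is $\Theta(\tau\log n)$ for every threshold $\tau$ between 2 and $\operatorname{polylog} n$. For arbitrary thresholds, weight $O(\sqrt{n\log n})$ suffices, whereas weight $n^{1/2-\gamma}$ would give an efficient polynomial-factor approximation for the shortest vector problem on worst-case lattices. The lower bounds hold for trees, at constant error, and against directed and negative weights. The upper bounds hold for all graphs and produce undirected multigraphs.

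## 1 Introduction

In a threshold dynamical system, a vertex becomes active when enough vertices in its neighborhood are active. Such systems are standard models for the spread of opinions and behaviors. In applications, the network and the thresholds often have to be inferred from observed transitions.

Qiu et al. [1] studied this task in the PAC model. They proved it intractable for two classes: threshold systems on undirected graphs, and systems on trees in which every threshold is 2. Their theorem concerns learners that return a system from the class being learned. A learner that may assign real weights to the edges only has to solve a linear program. Between these two settings lie the systems with small integer weights, which are still threshold systems on (multi)graphs. In this work, we ask **how far the hardness theorem extends as the permitted weight grows**.

**Problem description.** The target is an ordinary, unweighted threshold system on $n$ vertices. The learner sees random configurations together with their successors. It must return an accurate system whose weights are integers of absolute value at most $W$. The target itself has $W=1$, so the obstacle is purely computational. We address two questions: *(i) What is the smallest $W$ that permits efficient learning? (ii) How does the answer change when the thresholds are known to be small?* The effect of a bound on the thresholds is one of the questions left open in [1].

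The difficulty in proving a lower bound is that a weighted system can encode a scaled *fractional* solution to the problem from which one reduces. Fractional solutions are easy to find. The examples must therefore detect the error made in rounding them to small integers. **Our results are as follows.**

1. **Hardness for bounded thresholds.** Let $2\le\tau\le\operatorname{polylog} n$. Unless NP = RP, trees in which every threshold is $\tau$ cannot be learned efficiently with weight $\frac1{100}\tau\log n$, even to error $1/3$ (Theorem 3.4).

2. **Hardness for arbitrary thresholds.** For every $\gamma>0$, trees cannot be learned efficiently with weight $n^{1/2-\gamma}$, unless the shortest vector problem has an efficient polynomial-factor approximation. Under a subexponential version of this assumption, the bound rises to $\sqrt n/\operatorname{polylog} n$ (Theorem 4.4 and Corollary 4.5).

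3. **A matching learner.** For fixed error and confidence, systems on arbitrary graphs with thresholds at most $\tau$ can be learned efficiently with weight $\min\{17\tau\log n,\ 3\sqrt{n\log n}\}$ (Theorem 5.2).

Thus, under the stated assumptions, the two hard classes of [1] need $(\frac12\pm o(1))\log n$ and $\log\log n\pm O(1)$ bits per edge weight, respectively.

**Related work.** Pitt and Valiant [2] proved that threshold functions with 0/1 weights are hard to learn properly. Qiu et al. [1] established hardness for threshold systems, and Chistikov et al. [3] for majority opinion dynamics. These results concern unweighted hypotheses. Learning with real weights by linear programming is classical [4] and has been applied to influence networks [5]. Low-weight approximation of halfspaces has been studied under the uniform distribution [6], where the issue is whether small weights exist. In our setting they exist by assumption. We know of no earlier lower bound for these classes in which the permitted weight grows with $n$.

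We use several known ideas. Our learner applies the randomized rounding of Raghavan and Thompson [7], and its role is to show that the lower bounds are tight. The complementary sets in Section 3 come from the set cover reduction of Lund and Yannakakis [8]. Auxiliary vertices that calibrate a threshold appear in [2, 3]. Charikar, Newman and Nikolov [9] turned many small violations into one deviation of order $\sqrt n$ in their hardness result for discrepancy. Vafa and Vaikuntanathan [10] based the hardness of a related problem, the symmetric binary perceptron, on worst-case lattice problems.

## 2 Preliminaries

Logarithms written $\log$ are to base 2. For a weight function $w$ and a set $S$, we write $w(S)=\sum_{x\in S}w(x)$.

### 2.1 Threshold Systems and Weighted Systems

A **threshold synchronous dynamical system (SyDS)** consists of a simple undirected graph on a set $\mathcal V$ of $n$ vertices and an integer threshold $\tau_v\in[0,n+1]$ for each vertex $v$. A **configuration** is a vector $\mathcal C\in\{0,1\}^{\mathcal V}$, and the vertices in state 1 are *active*. In the **successor** of $\mathcal C$, vertex $v$ is active exactly when at least $\tau_v$ vertices of its closed neighborhood are active in $\mathcal C$.

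Extending the notation of [1], we write (Undir, Thresh) for the class of all such systems and (Tree, Thresh) for those whose graph is a tree. The classes (Undir, Thresh $\le\tau$) and (Tree, Thresh $=\tau$) restrict every threshold as indicated.

**Weighted systems.** A **weight-$W$ system** consists of an integer matrix $A$ with all $|A_{vu}|\le W$ and a threshold $\theta_v$ for each vertex. The *score* of $v$ is $\sum_u A_{vu}\mathcal C(u)$, and $v$ is active in the successor exactly when its score is at least $\theta_v$. If $A$ is symmetric and nonnegative, we call the system a **multigraph system**. A threshold SyDS is the case where $A$ is the identity plus an adjacency matrix.

### 2.2 The Learning Problem

The learner receives independent pairs $(\mathcal C,\mathcal S^*(\mathcal C))$. Here $\mathcal S^*$ is the target, and $\mathcal C$ is drawn from an unknown distribution $\mathcal D$. As in [1], the **error** of a hypothesis $\mathcal S$ is $\Pr_{\mathcal C\sim\mathcal D}[\mathcal S(\mathcal C)\ne\mathcal S^*(\mathcal C)]$.

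A class is **learnable with weight $W(n)$** if some randomized polynomial-time algorithm has the following guarantee. For all large $n$, every $n$-vertex target in the class and every $\mathcal D$, with probability at least $1/2$ it returns a weight-$W(n)$ system of error at most $1/3$. This is weaker than the usual PAC requirement, which makes our lower bounds stronger. The functions $W(n)$ and $\tau(n)$ are rounded down to integers and assumed computable in time $\operatorname{poly}(n)$.

### 2.3 Probabilistic Tools

Let $\xi_1,\xi_2,\dots$ be independent uniform signs.

**Fact A** (Oleszkiewicz [11]). *For every real vector $c$, we have $\Pr[|\sum_i\xi_ic_i|\ge\|c\|_2]\ge1/10$. By symmetry, $\Pr[\sum_i\xi_ic_i\ge\|c\|_2]\ge1/20$.*

**Fact B** (Kolmogorov–Rogozin; see [12]). *There is a constant $C_0\ge1$ with the following property. Consider a sum of independent integer random variables, at least $k$ of which take no value with probability above $1-\eta$. Then the sum takes no value with probability above $C_0/\sqrt{\eta k}$.*

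We also need a lower bound on large deviations. Its proof, in the appendix, uses a decomposition into blocks in the manner of Montgomery-Smith [13].

> **Lemma 2.1.** Let $h$ and $\mu$ be positive integers, and let $c$ be an integer vector with $\|c\|_1\ge2h\mu$. Then $\Pr[\sum_i\xi_ic_i\ge\mu]\ge20^{-\lceil\mu/h\rceil}$.

## 3 Intractability for Bounded Thresholds

We first build a gadget on which a hypothesis either reveals a solution to a hard problem or errs with probability about $2^{-O(W/\tau)}$. We then combine many gadgets to obtain constant error.

**Label Cover.** An instance consists of a bipartite graph with node set $U$ and edge set $E\neq\emptyset$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma\cup\{\bot\}$ for each edge $e=(u,v)$. A labeling $(\sigma_u)_{u\in U}$ with labels in $\Sigma$ satisfies $e$ if $\pi_e(\sigma_u)=\sigma_v$. The *value* of the instance is the largest fraction of edges, possibly weighted, that a labeling satisfies. We denote the size of the instance by $m\ge|U|,|E|,|\Sigma|$.

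**Fact C** (Dinur and Steurer [14, Corollary 1.4]). *For every constant $c>0$, it is NP-hard to distinguish instances of value 1 from instances of value at most $(\log m)^{-c}$.*

### 3.1 The Construction

**The gadget.** Fix $\tau\ge2$. A gadget has $\tau$ *layers*. Layer $j$ contains a *group* $K_{j,u}=\{(j,u,\sigma):\sigma\in\Sigma\}$ for each $u\in U$. It contains one more group, consisting of a single vertex called the *anchor*. In addition, the gadget has one *hub* for each group and a single *center*. Only vertices that lie in groups will ever be activated. Let $b$ be the number of vertices in a gadget.

**Tests.** A test generates a negative and a positive set of active vertices. For each group $K$, in layer $i$ say, there are the following tests.

- **Edge test $(K,e)$**, for each $e=(u,v)\in E$. In every layer $j\ne i$, independently choose a uniformly random set $T_j\subseteq\Sigma\cup\{\bot\}$. The negative set consists of all $(j,u,\sigma)$ with $\pi_e(\sigma)\in T_j$ and all $(j,v,\sigma)$ with $\sigma\notin T_j$, over all $j\neq i$. The positive set is the negative set together with $K$.
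- **Group test $K$.** The positive set consists of all $\tau$ anchors. The negative set consists of a uniformly random subset of $K$ and the $\tau-2$ anchors outside layers $i$ and $i+1 \pmod\tau$.

Let $M$ be the number of tests. The *gadget distribution* picks a uniformly random test and a fair bit $y$. It activates the positive set if $y=1$ and the negative set if $y=0$.

**The examples.** Take $N$ disjoint gadgets and add inactive padding vertices to reach $n$ vertices. Draw the gadgets independently. In the declared successor, each center has the state $y$ of its gadget. A hub is active exactly when at least $\tau$ vertices of its group were active. All other vertices are inactive. These examples can be generated without knowing any labeling.

> **Lemma 3.1.** If the instance has value 1, the examples are transitions of a (Tree, Thresh $=\tau$)-SyDS.

*Proof.* Let $(\sigma_u)$ satisfy every edge. Join each hub to all vertices of its group. Join each center to the anchors and to the vertices $(j,u,\sigma_u)$ of its gadget. The center then has exactly one neighbor in each group, so each gadget is a tree. A path through the centers and the padding vertices completes a spanning tree. Set all thresholds to $\tau$.

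Group vertices and padding vertices have no active neighbors, so they become inactive. Hubs behave as declared. In an edge test, the equality $\pi_e(\sigma_u)=\sigma_v$ gives the center exactly one active neighbor in each layer $j\ne i$. Its score is therefore $\tau-1+y$. In a group test, its score is $\tau$ if $y=1$ and at most $\tau-1$ if $y=0$. ∎

### 3.2 Analysis of Weighted Hypotheses

Let $w$ assign integers in $[-W,W]$ to the group vertices of one gadget. For $u\in U$, define the list
$$L_u=\{\sigma: w(j,u,\sigma)\ne0\text{ for some layer } j\}.$$
Call $w$ **covering** if every list has size at most $16\tau W^2$ and $\pi_e(L_u)\cap L_v\ne\emptyset$ for every edge $e=(u,v)$. If a covering $w$ exists, then choosing labels at random from the lists shows that the value is at least $(16\tau W^2)^{-2}$.

> **Lemma 3.2.** Let $\rho=20^{-\lceil W/(\tau-1)\rceil}$ and $p=\rho/(2M)$. Suppose that $w$ is not covering. Then for every real $\theta$, the rule that predicts $y=1$ exactly when the active vertices have total weight at least $\theta$ errs with probability at least $p$.

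*Proof.* Suppose the rule errs with probability below $p$. Then, in every test, each of the two sets is misclassified with probability below $\rho\le1/20$.

*Every group has positive weight.* In an edge test $(K,e)$, both sets are classified correctly with positive probability. They differ exactly by $K$, so $w(K)\ge1$.

*The lists are short.* The positive set of a group test is deterministic, so the anchors have total weight at least $\theta$. Suppose some group $K$ has at least $16W^2$ nonzero weights. A random subset of $K$ has weight
$$\tfrac12w(K)+\tfrac12\sum_{x\in K}\xi_xw(x).$$
By Fact A, this is at least $2W$ with probability at least $1/20$. Removing two anchors lowers the total by at most $2W$. Hence the negative set of the group test $K$ is misclassified with probability at least $1/20$, a contradiction. It follows that every list has size at most $16\tau W^2$.

*Some edge test fails.* Since $w$ is not covering, some edge $e=(u,v)$ has $\pi_e(L_u)\cap L_v=\emptyset$. Let $K$ be a group of minimum weight $\mu$, and let $i$ be its layer. Since the anchors form groups, $1\le\mu\le W$. For $j\ne i$ and $\beta\in\Sigma\cup\{\bot\}$, put
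$$c_{j\beta}=\sum_{\sigma:\,\pi_e(\sigma)=\beta}w(j,u,\sigma)\;-\;w(j,v,\beta),$$
where $w(j,v,\bot)=0$. By the choice of $e$, at most one of the two terms is nonzero. Therefore
$$\sum_\beta|c_{j\beta}|\ge w(K_{j,u})+w(K_{j,v})\ge2\mu,$$
and so $\|c\|_1\ge2(\tau-1)\mu$.

In the test $(K,e)$, the negative set has weight $S=S_0+\frac12\sum_{j,\beta}\xi_{j\beta}c_{j\beta}$ for a constant $S_0$. The positive set has weight $S+\mu$. By Lemma 2.1 and symmetry, each of the events $S\ge S_0+\mu/2$ and $S\le S_0-\mu/2$ has probability at least $\rho$.

The first event thus contains an outcome whose negative set is classified correctly, which gives $S_0+\mu/2<\theta$. The second contains an outcome whose positive set is classified correctly, which gives $S_0+\mu/2\ge\theta$. This is a contradiction. ∎

A hypothesis may place weights between different gadgets, so its errors on them need not be independent. The next lemma deals with this. Put $D=\lceil256\,C_0^2Mb^2W^2\rceil$.

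> **Lemma 3.3.** Let $N\ge(2D+1)/p$. If a weight-$W$ system has error at most $1/3$ on the examples, then some center has covering weights on its own gadget.

*Proof.* Suppose no center does. Say that gadget $k$ *reads* gadget $l\ne k$ if the center of $k$ gives nonzero weight to a group vertex $x$ of $l$.

In that case, the contribution of $l$ to this center's score takes no value with probability above $1-1/(4M)$. Indeed, with probability $1/(2M)$ gadget $l$ uses the negative set of the group test for the group of $x$. Then $x$ is active with probability $1/2$, independently of all other vertices.

*Case 1: some gadget $k$ reads at least $D$ others.* Let $\theta$ be the threshold of its center, and let $R$ be the contribution of all other gadgets to its score. By Fact B,
$$\Pr[\theta-bW\le R<\theta+bW]\le2bW\cdot C_0\sqrt{4M/D}\le\tfrac14 .$$
Outside this event, $R$ alone determines the center's next state. The correct state is a fair bit independent of $R$. So the error is at least $3/8>1/3$.

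*Case 2: every gadget reads fewer than $D$ others.* By Turán's theorem, there is a set $J$ of at least $N/(2D+1)\ge1/p$ gadgets, none of which reads another. Condition on the states of all gadgets outside $J$. Each center in $J$ now applies a threshold rule to its own gadget only. By Lemma 3.2, these centers err independently, each with probability at least $p$. The error is at least $1-(1-p)^{1/p}>1/3$.

Both cases contradict the assumed error bound. ∎

> **Theorem 3.4.** Let $2\le\tau(n)\le(\log n)^a$ for a constant $a$ and all large $n$. Unless NP = RP, the class (Tree, Thresh $=\tau$) is not learnable with weight $\frac1{100}\tau\log n$.

*Proof.* Take an instance from Fact C with $c=6a+5$. We may assume that its size $m$ is large. Set
$$n=m^{20},\qquad N=m^{15},\qquad W=\lfloor\tau\log n/100\rfloor .$$
Both $\tau$ and $W$ are polylogarithmic in $m$. Hence $M,b\le m^3$ and $2D+1\le m^{10}$. In particular, $Nb\le n$. Moreover,
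$$1/p\le40M\cdot20^{2W/\tau}\le40m^3n^{0.087}\le m^5,$$
so Lemma 3.3 applies.

Run the supposed learner on the examples, stopping it at its time bound. Accept if it returns a weight-$W$ system in which some center has covering weights on its own gadget. This takes polynomial time.

If the value is 1, Lemmas 3.1 and 3.3 show that we accept with probability at least $1/2$. If the value is at most $(\log m)^{-6a-5}$, then it is below $(16\tau W^2)^{-2}$. No covering weights exist in that case, and we never accept. Hence NP = RP. ∎

**Remark.** The condition $\tau\ge2$ is necessary. Suppose all thresholds equal 1. Keep every edge $\{u,v\}$ unless some example has one endpoint active and the other inactive in the successor. The resulting graph contains the target graph and is consistent with the examples, so weight 1 suffices.

## 4 Intractability for Arbitrary Thresholds

With a large threshold, one example can accumulate the rounding errors of almost $n$ independent copies of a problem. To exploit this, we need a problem whose fractional solutions are hard to find even when the denominators may be much larger than the instance. Lattices provide one.

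**The shortest vector problem (SVP).** The input is an integer matrix $B$ with $d$ linearly independent columns and total bit length $\ell$. Let $\lambda_1$ be the minimum of $\|Bx\|_\infty$ over nonzero $x\in\mathbb Z^d$. To *approximate SVP within $g$* is to find a nonzero $x\in\mathbb Z^d$ with $\|Bx\|_\infty\le g\lambda_1$.

### 4.1 From Lattices to Set Systems

A *set system* consists of a finite set $X$, a nonempty family $\mathcal E$ of subsets of $X$, and a positive integer $\kappa$. Its *size* is $\max\{|X|,|\mathcal E|\}$. It is **solvable** if some $X^*\subseteq X$ meets every member of $\mathcal E$ in exactly $\kappa$ elements.

A **$W$-balancing** is a function $w:X\to\mathbb Z\cap[-W,W]$ for which $w(S)$ has the same *nonzero* value for all $S\in\mathcal E$. The following lemma is proved in the appendix.

> **Lemma 4.1.** From an integer linear system $Fy=f$, one can construct in polynomial time a set system whose ground set contains the unknowns, such that:
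>
> (i) if $Fy=f$ has a 0/1 solution, the set system is solvable;
>
> (ii) every $W$-balancing restricts to an integer vector $y$ with $Fy=\alpha f$, for some integer $\alpha$ with $0<|\alpha|\le W$.

> **Lemma 4.2.** Given $B$ and $1\le W\le2^\ell$, one can list in time $\operatorname{poly}(\ell,W)$ a collection of set systems, each of size $\operatorname{poly}(\ell)$. One of them is solvable and has the property that every $W$-balancing of it yields, in polynomial time, an approximation of SVP within $4W$.

*Proof.* Let $Bx^*$ be a shortest vector. By Cramer's rule, there is a fixed polynomial $H=H(\ell)$ such that $\lambda_1$ and $\|x^*\|_\infty$ are below $2^H$. Choose a prime $P$ with $W<P\le2W$.

For each $1\le h\le H$, $1\le j\le d$ and $1\le t<P$, consider the equations
$$v=Bx,\qquad x_j-Pk=t .$$
Each coordinate of $v$ abbreviates an expression $\sum_{g=0}^{h-1}2^g(y_g-y'_g)$ in fresh unknowns. The coordinates of $x$ and the number $k$ abbreviate such expressions with $H$ digits in place of $h$. This linear system has bit length $\operatorname{poly}(\ell)$. Apply Lemma 4.1 to it.

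Choose $h$ with $2^{h-1}\le\lambda_1<2^h$. Some coordinate $x_j^*$ is not divisible by $P$, since otherwise $Bx^*/P$ would be a shorter lattice vector. Let $t$ be its residue modulo $P$. For this triple $(h,j,t)$ the linear system has a 0/1 solution, so the set system is solvable.

A $W$-balancing of it gives integer values with $v=Bx$ and $x_j-Pk=\alpha t$, where $0<|\alpha|<P$. Thus $P$ does not divide $x_j$, and so $x\ne0$. Finally, $\|v\|_\infty\le2W(2^h-1)<4W\lambda_1$. ∎

### 4.2 From Set Systems to Trees

> **Lemma 4.3.** Given a set system of size $s$ and an integer $n\ge2s+2$, one can generate random examples on $n$ vertices in time $\operatorname{poly}(n)$, such that:
>
> (i) if the set system is solvable, the examples are transitions of a (Tree, Thresh)-SyDS;
>
> (ii) from any weight-$W$ system with error below $\frac12-C_0s^2W/\sqrt n$, one can extract a $W$-balancing in polynomial time.

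*Proof.* Let $r=\lfloor(n-2)/s\rfloor\ge n/(2s)$. The vertices are $z$, $z'$, the elements of $r$ disjoint copies of $X$, and padding.

Choose independent uniform sets $S_1,\dots,S_r\in\mathcal E$, a uniform index $i\in\{1,\dots,r\}$ and a fair bit $y$. Activate $S_j$ in copy $j$ for every $j$, except that copy $i$ is left inactive when $y=0$. In the declared successor, $z$ has state $y$ and all other vertices are inactive.

(i) Let $X^*$ be a solution. Join $z$ to $z'$ and to all copies of the elements of $X^*$. Join every remaining vertex to $z'$. This graph is a tree. Give $z$ threshold $\kappa r$ and all other vertices threshold $n+1$. The score of $z$ is $\kappa(r-1+y)$, so the successors are as declared.

(ii) Let $\theta$ be the threshold of $z$ in the hypothesis, and let $w_j$ be the weights that $z$ gives to copy $j$. We show that some $w_j$ is a $W$-balancing. Suppose none is.

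Put $Y_j=w_j(S_j)$, and let $J$ be the set of indices for which $Y_j$ is not constant. For $j\notin J$, the constant value of $Y_j$ must be zero. For $j\in J$, no value of $Y_j$ has probability above $1-1/s$.

Write $R=\sum_{j\ne i}Y_j$. The hypothesis is correct at $z$ with probability
$$\tfrac12\Pr[R+Y_i\ge\theta]+\tfrac12\Pr[R<\theta]\;\le\;\tfrac12+\tfrac12\Pr[\theta-Y_i\le R<\theta].$$
The last event is impossible when $i\notin J$. For fixed $i\in J$, it places $R$ in the interval $[\theta-sW,\theta)$, which contains $sW$ integers. By Fact B, this has probability at most $sW\cdot C_0\sqrt{2s/|J|}$. Here we used $|J|-1\ge|J|/2$ for $|J|\ge2$; the bound is trivial for $|J|=1$.

Averaging over $i$, the event has probability at most
$$C_0sW\,\frac{\sqrt{2s|J|}}{r}\le C_0sW\sqrt{\frac{2s}{r}}\le\frac{2C_0s^2W}{\sqrt n}.$$
So the error is at least $\frac12-C_0s^2W/\sqrt n$, a contradiction. ∎

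> **Theorem 4.4.** There is a constant $c_1$ with the following property. Suppose that (Tree, Thresh) is learnable with weight $W(n)$. Then a randomized algorithm, given $B$ and any $n$ with $W(n)^2\ell^{c_1}\le n\le2^\ell$, approximates SVP within $4W(n)$ in time $\operatorname{poly}(n)$, with probability at least $1/2$.

*Proof.* We may assume that $\ell$ is large. Let $s=\operatorname{poly}(\ell)$ bound the sizes in Lemma 4.2. Choose an integer $c_1$ such that $\ell^{c_1}>36C_0^2s^4$. Then $n\ge 2s+2$ and $C_0s^2W(n)/\sqrt n<1/6$.

For each listed set system, run the learner on the examples of Lemma 4.3, stopping it at its time bound. Convert every balancing found into a lattice vector, and return the shortest nonzero one.

On the set system singled out in Lemma 4.2, the examples come from a tree. With probability at least $1/2$, the learner then has error at most $1/3$, and Lemma 4.3(ii) supplies the required balancing. ∎

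> **Corollary 4.5.** The class (Tree, Thresh), and hence (Undir, Thresh), is not learnable with any of the following weights.
>
> (i) Weight $n^{1/2-\gamma}$, for any fixed $0<\gamma<1/2$, unless SVP can be approximated within $\operatorname{poly}(\ell)$ in randomized polynomial time.
>
> (ii) Weight $\sqrt n/(\log n)^{c_1/\eta}$, for any fixed $0<\eta<1$, unless SVP can be approximated within $2^{\ell^\eta}$ in randomized time $2^{\ell^\eta}$.

*Proof.* Apply Theorem 4.4 with $n=\lceil\ell^{c_1/(2\gamma)}\rceil$ for (i), and with $n=2^{\lceil\ell^{\eta/2}\rceil}$ for (ii). ∎

**Remark.** The assumption in (i) concerns worst-case instances. If it failed, one could efficiently solve the short integer solution problem [15] with suitable polynomial parameters, on which much of lattice cryptography rests.

A smaller polynomial bound follows from NP ≠ RP alone. Hair and Sahai [16] give deterministic polynomial-factor NP-hardness for SVP. In our notation, for some $c'>0$ it is NP-hard to distinguish $\lambda_1\le R$ from $\lambda_1>\ell^{c'}R$. Taking $n=\ell^{2c_1}$ in Theorem 4.4 then rules out weight $n^c$ for every $0<c<\min\{1/4,\ c'/(2c_1)\}$, unless NP = RP.

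## 5 An Efficient Learner and Tight Bounds

We now give a learner for (Undir, Thresh $\le\tau$), where $1\le\tau\le n+1$. The choice $\tau=n+1$ covers all systems. Given $\epsilon,\delta\in(0,1)$, set
$$q=\Big\lceil\frac{3n^2\ln(2n+1)+\ln(2/\delta)}{\epsilon}\Big\rceil,\qquad \Lambda=\ln(2nq),$$
$$W=\min\big\{2n,\ \lceil\sqrt{2n\Lambda}\,\rceil,\ \lceil8\tau\Lambda\rceil\big\}.$$

**Algorithm 1: Solve-and-Round**

*Input:* $q$ examples. *Output:* a multigraph system of weight $W$.

1. Find real numbers $a_{uv}=a_{vu}\in[0,1]$, with $a_{vv}=1$, and $t_v\in[0,\tau]$ that satisfy the following constraints. For every example $(\mathcal C,\mathcal C')$ and vertex $v$, the sum $\sum_ua_{vu}\mathcal C(u)$ is at least $t_v$ if $\mathcal C'(v)=1$, and at most $t_v-1$ otherwise.
2. Set $\theta_v=\max\{0,\lceil W(t_v-\frac12)\rceil\}$ and $A_{vv}=W$.
3. Independently for each pair $\{u,v\}$, round $Wa_{uv}$ up or down at random, preserving its expectation. Assign the result to $A_{uv}$ and $A_{vu}$.
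4. Return $(A,\theta)$ if it is consistent with the examples. Otherwise repeat Step 3, for at most $\lceil\log(2/\delta)\rceil$ trials in all.

The linear program in Step 1 is feasible because the target satisfies it.

> **Lemma 5.1.** Each trial produces a consistent system with probability at least $1/2$.

*Proof.* Fix an example and a vertex $v$. Let $Y$ be the score of $v$ after rounding, and let $\mu=\mathbb E Y$.

If $\mathcal C'(v)=0$, a mistake requires $Y\ge W(t_v-\frac12)\ge\mu+W/2$. If $\mathcal C'(v)=1$, it requires $Y<W(t_v-\frac12)\le\mu-W/2$. We show that a mistake has probability at most $e^{-\Lambda}$, whichever term defines $W$.

If $W=2n$, then $|Y-\mu|<n$, and no mistake occurs. If $W\ge\sqrt{2n\Lambda}$, Hoeffding's inequality gives the bound $e^{-W^2/(2n)}\le e^{-\Lambda}$.

Now let $W\ge8\tau\Lambda$. The score $Y$ is a sum of independent 0/1 variables, some of them constant, so the Chernoff bounds apply. If $\mathcal C'(v)=0$, then $\mu\le W(\tau-1)$, and the probability of a mistake is at most
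$$\exp\Big(-\frac{(W/2)^2}{2\mu+W/2}\Big)\le e^{-W/(8\tau)}.$$
If $\mathcal C'(v)=1$, put $g=\mu-W(t_v-\frac12)\ge W/2$. Then $\mu\le2\tau g$, and the probability of a mistake is at most $e^{-g^2/(2\mu)}\le e^{-W/(8\tau)}$.

A union bound over the $nq$ pairs of an example and a vertex completes the proof. ∎

> **Theorem 5.2.** Algorithm 1 runs in polynomial time and, with probability at least $1-\delta$, returns a multigraph system of weight $W$ and error at most $\epsilon$. For fixed $\epsilon,\delta$ and large $n$,
> $$W\le\min\{17\tau\log n,\ 3\sqrt{n\log n}\}.$$

*Proof.* By Lemma 5.1, all trials fail with probability at most $\delta/2$.

Every possible output has weights in $\{0,\dots,2n\}$ and thresholds in $\{0,\dots,2n(n+1)\}$. There are at most $(2n+1)^{3n^2}$ such systems. The probability that one of them is consistent with the examples but has error above $\epsilon$ is at most $(2n+1)^{3n^2}e^{-\epsilon q}\le\delta/2$.

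For fixed $\epsilon$ and $\delta$ we have $\Lambda=(3+o(1))\ln n$, which gives the stated bound on $W$. ∎

Combining this with Theorem 3.4 and Corollary 4.5 answers both questions from the introduction.

> **Corollary 5.3.**
>
> (i) Assume NP ≠ RP, and let $2\le\tau\le\operatorname{polylog} n$. The weight needed to learn (Tree, Thresh $=\tau$), or (Undir, Thresh $\le\tau$), is $\Theta(\tau\log n)$.
>
> (ii) Assume that SVP has no randomized polynomial-time approximation within a polynomial factor. The infimum of the exponents $c$ for which (Tree, Thresh), or (Undir, Thresh), is learnable with weight $n^c$ is exactly $1/2$.

## 6 Conclusion and Future Work

We located the weight at which each of the two hard classes of [1] becomes efficiently learnable. It is of order $\log n$ for trees with threshold 2, and about $\sqrt n$ for general threshold systems. Knowing that the graph is a tree does not improve these orders of growth. Neither does the freedom to use directed or negative weights.

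Three questions remain. First, our exponent $1/2$ rests on a lattice assumption, and we do not know whether it follows from NP ≠ RP. Second, the upper bound suggests that the answer is $\min\{\tau,\sqrt n\}$, up to logarithmic factors, for every threshold bound $\tau\ge2$; our lower bounds address only the two ends of this range. Third, our hard trees have vertices of large degree, so constant weight may suffice for undirected graphs of bounded degree.

## Appendix

### A.1 Statement and Proof of Lemma 2.1

> **Lemma 2.1.** Let $h$ and $\mu$ be positive integers, and let $c$ be an integer vector with $\|c\|_1\ge2h\mu$. Then $\Pr[\sum_i\xi_ic_i\ge\mu]\ge20^{-\lceil\mu/h\rceil}$.

*Proof.* Scan the coordinates of $c$ and divide them into blocks, closing a block as soon as its Euclidean norm reaches $h$. The last block may remain open.

We claim that every block $\beta$ satisfies $\|\beta\|_1\le2h\|\beta\|_2$. Recall that $|x|\le x^2$ for every integer $x$. For an open block, this gives $\|\beta\|_1\le\|\beta\|_2^2\le h\|\beta\|_2$. In a closed block, the entries before the last have absolute values summing to less than $h^2\le h\|\beta\|_2$, and the last entry has absolute value at most $\|\beta\|_2$. This proves the claim.

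The Euclidean norms of the blocks therefore sum to at least $\mu$. Take the shortest initial sequence of blocks whose norms sum to at least $\mu$, and let $k$ be its length. The first $k-1$ blocks are closed, so $(k-1)h<\mu$. Hence $k\le\lceil\mu/h\rceil$.

Merge all later coordinates into block $k$, which can only increase its norm. By Fact A and independence, with probability at least $20^{-k}$ the signed sum of every block is at least its norm. The total is then at least $\mu$. ∎

### A.2 Statement and Proof of Lemma 4.1

> **Lemma 4.1.** From an integer linear system $Fy=f$, one can construct in polynomial time a set system whose ground set contains the unknowns, such that:
>
> (i) if $Fy=f$ has a 0/1 solution, the set system is solvable;
>
> (ii) every $W$-balancing restricts to an integer vector $y$ with $Fy=\alpha f$, for some integer $\alpha$ with $0<|\alpha|\le W$.

*Proof.* Let the unknowns be $y_1,\dots,y_k$. Introduce a further unknown $y_0$, intended to equal 1, and write the system as $Fy-fy_0=0$.

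**Step one: small coefficients.** Consider one equation $\sum_{j=0}^kb_jy_j=0$, with all $|b_j|<2^H$. Write $b_j=\sum_{h=0}^{H-1}2^hb_{jh}$ with $b_{jh}\in\{-1,0,1\}$, and put $s_h=\sum_jb_{jh}y_j$. Replace the equation by
$$s_h+c_h=c_{h+1}+c'_{h+1}\quad(0\le h<H),\qquad c_h=c'_h\quad(0<h<H).$$
Here $c_0=c_H=c'_H=0$. Every other carry $c_h$ or $c'_h$ abbreviates a sum of $k+1$ fresh unknowns minus a sum of $k+1$ further fresh unknowns.

Any integer solution of the new equations satisfies $s_h+c_h=2c_{h+1}$. Multiplying by $2^h$ and summing gives $\sum_h2^hs_h=0$, which is the original equation.

Conversely, given a 0/1 solution of the original equation, set
$$c_h=c'_h=2^{-h}\sum_{g<h}2^gs_g=-\sum_{g\ge h}2^{g-h}s_g .$$
The last expression shows that $c_h$ is an integer. The preceding one shows that $|c_h|\le k+1$. So the fresh unknowns can be given 0/1 values that satisfy the new equations.

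Every equation now has the form $\sum_{x\in P}x=\sum_{x\in Q}x$ for disjoint sets $P$ and $Q$ of unknowns.

**Step two: the set system.** Let $\kappa$ be the total number of unknowns, including $y_0$. The ground set $X$ contains every unknown $x$, a complement $\bar x$ for each unknown, and elements $a_1,\dots,a_\kappa$. The family $\mathcal E$ consists of:

1. all $\kappa$-element subsets of $\{y_0,a_1,\dots,a_\kappa\}$;
2. the set $\{x,\bar x,a_1,\dots,a_{\kappa-1}\}$ for each unknown $x$;
3. the set $P\cup\{\bar x:x\in Q\}\cup\{a_1,\dots,a_{\kappa-|Q|}\}$ for each equation.

Take a 0/1 solution with $y_0=1$. Set every $a_i=1$ and every $\bar x=1-x$. Each member of $\mathcal E$ then has sum $\kappa$, which proves (i).

Now let $w$ be a $W$-balancing. The sets of the first type force $y_0,a_1,\dots,a_\kappa$ to have a common weight $\alpha$. The common value of $w(S)$ is thus $\kappa\alpha$, and so $0<|\alpha|\le W$. The sets of the second type give $w(\bar x)=\alpha-w(x)$. Those of the third type then give $w(P)=w(Q)$ for every equation. By step one, the weights of the original unknowns satisfy $Fy=\alpha f$, which proves (ii). ∎
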